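# Price Window Stablecoins with Several Backing Coins

Claude

*Autonomous unpublished manuscript*

**Abstract.** A price window stablecoin mints and redeems at constant dollar prices. With one backing coin, the window must cover that coin's long-run price range. We ask what happens when there are $d$ backing coins and the mechanism chooses which of them to take in and pay out, but makes no other trades. For bounded stablecoin supply, finite reserves suffice whenever the window is wider than the largest long-run *simultaneous* fall of all the coins. For prices bounded away from zero and infinity, no window narrower than this fall is sustainable. For fixed $d\ge2$ and a small margin $\delta$ over all simultaneous falls, the worst-case reserves per unit of supply are of order $\delta^{-(d-1)}$. A zero-fee peg is sustainable over all bounded price sequences that keep a given monotone, homogeneous index constant if and only if that index is a difference of concave functions. A stablecoin can therefore be exactly stable although no basket of its backing coins is.

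## 1 Introduction

The simplest way to hold a token near one dollar is to sell it for slightly more and buy it back for slightly less. Molinet and Filos-Ratsikas [2026] call this a *price window*, and show why it is hard to maintain with volatile reserves. A speculator mints when the backing coin is expensive and redeems when it is cheap. Unless the window covers the coin's long-run price range, repeating this trade empties the reserves. They conclude that the stability of such designs appears to be inherited from the backing.

Their model has one backing coin. Reserves often contain several, and then the mechanism has a further decision to make: the window fixes what each transfer is worth, but not which coins it consists of. Using the same basket every time reproduces the one-coin model. We ask how much can be gained by varying the basket. In particular, can a price window produce stability that no portfolio of its reserves has?

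### 1.1 Our Contributions

In Section 2 we extend the model to $d$ backing coins. Section 3 answers the question in terms of the *joint drawdown*, the largest factor by which all $d$ prices fall between two times.

**Informal Theorem 1.** *Suppose the stablecoin supply is bounded. Every window wider than the long-run joint drawdown can be maintained forever with finite reserves. If prices are bounded away from zero and infinity, no window narrower than that drawdown can.*

For one coin with bounded prices, this is the criterion of Molinet and Filos-Ratsikas. The positive half allows individual coins to become arbitrarily cheap. For fixed $d\ge 2$, we also determine the worst-case reserves needed near the threshold, up to a constant factor.

The threshold case includes the zero-fee peg. For any compact set of possible prices, we characterize exactly which initial reserves suffice. This has the following consequence.

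**Informal Theorem 2.** *Suppose the supply is bounded, and fix a monotone, homogeneous index of the backing coin prices. A zero-fee peg can be maintained over all bounded price sequences that keep the index constant if and only if the index is a difference of two concave functions.*

A fixed basket needs a *linear* index to be constant. With a choice of baskets, the geometric mean or the median is enough.

Section 4 studies a simple water-filling rule under i.i.d. prices. For independent coins with bounded prices and densities, and large enough reserves, the best lifetime of a zero-fee peg grows like $2^d$, up to factors polynomial in $d$. Water-filling attains this rate, whereas fixed baskets give only polynomial growth.

### 1.2 Related Work

The closest work is that of Molinet and Filos-Ratsikas [2026]. We take the model and the round-trip attack from them. Klages-Mundt et al. [2020] discuss stablecoins backed by baskets of other stablecoins, and observe that these rely on failures not being highly correlated. Hajek et al. [2024] select collateral portfolios by minimizing variance or semivariance, and evaluate them by simulation. Klages-Mundt and Schuldenzucker [2022] protect reserves by varying the redemption price, which we keep fixed. We know of no earlier sustainability threshold for mechanisms that choose their baskets.

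Angeris, Evans and Chitra [2021] show that nonnegative, concave, homogeneous functions of prices correspond to the reserve sets of constant function market makers. We use this duality in Theorem 3, and the concave construction in Corollary 5 is essentially theirs. A price window turns out to need *two* reserve sets, one for zero supply and one for full supply. This is the source of the differences of concave functions.

Several of our tools come from games with vector payoffs. Testing a vector of reserves one direction at a time goes back to Blackwell [1956], and our analysis of water-filling uses a potential in the style of Hart and Mas-Colell [2001]. Keeping a state inside an invariant set is standard in robust control [Bertsekas and Rhodes, 1971]. Cumulative vector payoffs are studied by Bauso et al. [2012] in continuous time, and by Jurdziński, Lazić and Schmitz [2015] on finite game graphs. Our time is discrete and our price sets may be infinite, and Example 3 shows that the direction-by-direction test is then insufficient.

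## 2 The Model

Time is discrete. There are $d$ backing coins, with exogenous dollar prices $p_t\in\mathbb R^d_{>0}$ at times $t=1,2,\dots$. Inequalities and quotients of vectors are coordinatewise, so $\min(p/q)$ means $\min_i p_i/q_i$. A *basket* is a vector $x\in\mathbb R^d_{\ge0}$, and it is worth $p\cdot x$ at prices $p$.

A *window* consists of a mint price $\alpha\ge1$ and a redeem price $\beta\in(0,1]$. Its *ratio* is $\gamma=\alpha/\beta$. The *exact peg* is the window $\alpha=\beta=1$.

The mechanism starts with reserves $R_0\in\mathbb R^d_{\ge0}$ and supply $m_0=0$. At time $t$, the price is revealed and a speculator requests a change $\Delta_t=m_t-m_{t-1}$ in the supply.

- **Minting.** If $\Delta_t>0$, the mechanism names a basket worth $\alpha\Delta_t$, which is added to its reserves.
- **Redeeming.** If $\Delta_t<0$, the mechanism pays a basket worth $\beta|\Delta_t|$ out of its reserves. If it cannot, it is *depleted*.

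The reserves change in no other way. Mechanisms are deterministic and may use the whole history.

**Definition 1 (Sustainability).** A mechanism *withstands supply $M$* over a price sequence if no sequence of requests with $0\le m_t\le M$ depletes it. A window is *sustainable* over the price sequence if some mechanism with finite reserves withstands supply $M$.

By scaling, sustainability does not depend on $M>0$. The definition covers all request sequences, including those of a speculator who knows the future. As in the one-coin model, with frictionless markets the token trades in $[\beta,\alpha]$ as long as the mechanism is not depleted.

### 2.1 Design Taxonomy and Baskets

A *fixed-basket* mechanism transfers only multiples of one basket $w$. It is a one-coin mechanism whose backing coin has price $w\cdot p_t$. The mechanisms we construct let the basket depend on the state of the system and, in some cases, on the size of the request. They quote the same dollar prices to everyone and never use the identity of an agent or a token.

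### 2.2 Our Scope

Molinet and Filos-Ratsikas give their speculator a finite endowment to reinvest. With several coins, a mechanism could block such a speculator just by asking for a coin it does not own. We therefore give the speculator unlimited backing coins and bound the supply instead. Corollary 5 treats unlimited supply.

A price sequence is *bounded* if it lies in a compact subset of $\mathbb R^d_{>0}$. It is *recurrent* if it is bounded and each of its terms is a limit point of the sequence. Periodic sequences are recurrent, and so, almost surely, are bounded i.i.d. sequences.

## 3 General Results

### 3.1 Failure Pattern Intuition

Value the reserves at some fixed accounting prices $\lambda\in\mathbb R^d_{>0}$. A basket $x$ worth one dollar at prices $p$ satisfies
$$\min(\lambda/p)\le\lambda\cdot x\le\max(\lambda/p),\tag{1}$$
and both bounds are attained by single-coin baskets. Suppose the speculator mints $M$ tokens at prices $p\ge\theta\alpha\lambda$, where $\theta>1$, and redeems them at prices $q\le\beta\lambda$. Whichever baskets the mechanism chooses, (1) shows that
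$$\lambda\cdot R\ \text{ falls by at least }\ M(1-1/\theta).\tag{2}$$

This attack needs *every* coin to fall by a factor greater than $\gamma$. If some coin falls by less, a mechanism that had backed the token with that coin would lose nothing. However, the mechanism must choose the backing before it knows which coin that will be.

### 3.2 The Threshold and Its Cost

**Definition 2 (Joint drawdown).** Let
$$D_N=\sup_{N\le s\le t}\min(p_s/p_t).$$
The *joint drawdown* is $D=D_1$, and the *long-run joint drawdown* is $D_\infty=\lim_N D_N$.

Our first result says that finite reserves make up for the lack of foresight.

**Theorem 1.**

1. *If $\gamma>D_\infty$, the window is sustainable.*
2. *If prices are bounded and $\gamma<D_\infty$, it is not.*

The second result says how large these reserves must be.

**Theorem 2.** *Let $\delta>0$.*

1. *There is a mechanism that withstands supply $M$ over every price sequence with $(1+\delta)D\le\gamma$, provided it starts with*
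$$\alpha M\,(d-1)!\,\bigl(1+\lceil1/\delta\rceil\bigr)^{d-1}$$
*dollars' worth of each coin at prices $p_1$.*
2. *Let $d\ge2$, $\delta\le1/8$ and $\gamma\ge1+\delta$. There is a periodic price sequence with $(1+\delta)D\le\gamma$ over which withstanding supply $M$ requires*
$$p_1\cdot R_0\ \ge\ \frac{\alpha M}{5}\left(\frac13\left\lfloor\frac1{8\delta}\right\rfloor\right)^{d-1}.$$

For fixed $d\ge2$, both bounds are $\Theta(\alpha M\delta^{-(d-1)})$. Theorem 1 and the upper bound are proved in Appendix A, and the lower bound in Appendix C.

### 3.3 Defining a Stable Index

When $D_\infty=1$, Theorem 1 shows that any positive fee is enough. To decide whether the fee can be zero, we need a finer description of the prices.

**Definition 3 (Index).** An *index* is a function $g:\mathbb R^d_{>0}\to\mathbb R_{\ge0}$ that is nondecreasing in each coordinate and satisfies $g(sp)=s\,g(p)$ for $s>0$.

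These properties imply
$$g(p)\min(\lambda/p)\le g(\lambda)\le g(p)\max(\lambda/p).\tag{3}$$
In particular, a nonzero index is positive and continuous. The next three results are proved in Appendix B.

**Theorem 3.** *Let $K\subset\mathbb R^d_{>0}$ be nonempty and compact. For any window, reserves $R_0$ and $M>0$, the following are equivalent.*

*(a) Some mechanism starting from $R_0$ withstands supply $M$ over every price sequence in $K$.*

*(b) Some mechanism starting from $R_0$ withstands supply $M$ over at least one sequence that has every point of $K$ as a limit point.*

*(c) There are concave indices $h_0,h_1$ such that, for all $\lambda\in\mathbb R^d_{>0}$ and $p\in K$, we have $h_0(\lambda)\le\lambda\cdot R_0$ and*
$$\beta M\min(\lambda/p)\le h_1(\lambda)-h_0(\lambda)\le\alpha M\max(\lambda/p).\tag{4}$$

**Theorem 4.** *Let $g$ be a nonzero index. The exact peg is sustainable over every bounded sequence with $g(p_t)=1$ for all $t$ if and only if $g$ is a difference of two concave functions on $\mathbb R^d_{>0}$.*

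Say that an index $g$ *fits* the window if $\beta\le g(p_t)\le\alpha$ for all $t$.

**Corollary 5.** *Consider a recurrent price sequence.*

1. *A fixed-basket mechanism can sustain the window if and only if a linear index fits.*
2. *One finite $R_0$ suffices for every $M$ if and only if a concave index fits. In that case, a single mechanism with $R_0=0$ withstands unlimited supply.*
3. *Every window of ratio greater than $\gamma$ is sustainable if and only if some index fits.*

### 3.4 Interpretation

For one coin with bounded prices, $D_\infty=\limsup p_t/\liminf p_t$. Hence $\gamma-D_\infty$ has the same sign as the quantity $L=\alpha\liminf(1/p_t)-\beta\limsup(1/p_t)$ of Molinet and Filos-Ratsikas. Every index of one coin is linear, so the conditions of Corollary 5 coincide. With several coins they separate, as the following examples show.

**Example 1 (A coin and its inverse).** Let $p_t=(z_t,1/z_t)$, with $z_t$ cycling through $\frac12,1,2$. The concave index $\sqrt{p_1p_2}$ of the two prices always equals $1$. So the exact peg holds forever, with no initial reserves and unlimited supply. A fixed basket needs $\gamma\ge5/4$, because the average of its values at $z=\frac12$ and $z=2$ is $5/4$ times its value at $z=1$.

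**Example 2 (A changing majority).** Let $d=2f+1\ge3$. Let the prices cycle through all vectors in $\{\frac12,1,2\}^d$ with at least $f+1$ entries equal to $1$. The median price is always $1$. The median equals $\Sigma_{f+1}-\Sigma_f$, where $\Sigma_k$, the sum of the $k$ smallest coordinates, is a concave index. By (3) and Theorem 3, the exact peg is sustained with $M$ units of each of $f$ coins. In a fixed basket, the $f$ largest weights make up at least a third of the total, so it needs $\gamma\ge(1+\frac13)/(1-\frac16)=8/5$.

**Example 3 (Any fee but zero).** Let $g(x,y)=\sqrt{xy}\,\exp\psi(\ln(x/y))$, where $\psi'$ is continuous, satisfies $|\psi'|\le\frac12$, and has unbounded variation on $[0,1]$. This is a continuously differentiable index. It is not a difference of concave functions, since the derivative of $g(\cdot,1)$ is not locally of bounded variation. By Theorem 4, the exact peg fails over some bounded sequence with $g(p_t)=1$. But (3) gives $D=1$, so every window with $\gamma>1$ is sustainable over that sequence.

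For recurrent prices, then, stability is still inherited, but from an index that need not be the price of any portfolio. There is also a clear limit to this gain. If bounded backing coins repeatedly crash together by more than the window ratio, no choice of baskets saves the mechanism.

## 4 Case Study: Water-Filling with IID Price Draws

The general mechanisms above are either intricate or tailored to a set of prices. We now study a rule with no parameters, and ask how long a window lasts when joint crashes are rare but possible. In this section, prices lie in $[1,\rho]^d$ and the mechanism starts with $r$ units of each coin. The proofs are in Appendix D.

### 4.1 Modeling the Mechanism

*Water-filling* looks at the dollar values $p_{t,i}R_i$ of its $d$ holdings. On a mint, it raises the smallest of them to a common level. On a redemption, it lowers the largest to a common level. For a fixed price range, reserves of order $1/\delta$ are enough.

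**Proposition 6.** *Let $\delta>0$ and $r>\alpha\rho M/\delta$. Water-filling withstands supply $M$ over every sequence in $[1,\rho]^d$ with $(1+\delta)D\le\gamma$.*

### 4.2 Understanding the Time to Depletion

Now let the vectors $p_t$ be i.i.d., allowing any dependence between coins. For $s>0$, define
$$\pi(s)=\sup_{\lambda\in\mathbb R^d_{>0}}\min\bigl\{\Pr(p_t\ge s\lambda),\ \Pr(p_t\le\lambda)\bigr\}.$$
This measures how often both legs of a joint fall by a factor $s$ are available.

**Theorem 7.** *Let $0<\eta\le1$.*

1. *If $\pi(e^\eta\gamma)>0$, a speculator with supply at most $M$ depletes any mechanism in expected time at most*
$$\frac{4}{\pi(e^\eta\gamma)}\left(1+\frac{\rho dr}{\alpha\eta M}\right).$$
2. *Suppose $k=\lfloor\eta^2r/(12\alpha\rho^2M)\rfloor\ge1$. With probability at least $1-(1+\eta^{-1}\ln\rho)^d\,2^{-k}$, no speculator with supply at most $M$ depletes water-filling within $k/(11\pi(e^{-6\eta}\gamma))$ steps.*

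**Corollary 8.** *Consider the exact peg. Suppose the coins are independent and their log-prices have densities at most $B$. Let $r/M\ge c_0d^3\ln(2d)$, where $c_0$ and the implied constants below depend only on $B$ and $\rho$. Against speculators with supply at most $M$:*

1. *Water-filling survives $\Omega(2^dd^{-2}r/M)$ steps with probability at least $1-2^{-d}$.*
2. *Any mechanism can be depleted in expected time $O(2^dd^2r/M)$.*
3. *Any fixed-basket mechanism can be depleted in expected time $O(d^2r/M)$.*

Up to polynomial factors, each additional independent coin doubles the life of the peg, provided the mechanism chooses its baskets.

## 5 Future Work

**No outside trading.** Our mechanisms rebalance only through mints and redemptions. The positive results remain valid if they may also swap coins on an exchange, but our impossibility proofs do not cover that case.

**Frictionless users.** We treat baskets of equal dollar value as equally acceptable. Conversion costs would widen the window that users effectively face, and would favor mechanisms that change their baskets slowly.

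**Dependence on the number of coins.** The bounds in Theorem 2 match for fixed $d$. We do not know whether the factorial in the upper bound is necessary.

## References

- G. Angeris, A. Evans and T. Chitra. Replicating market makers. arXiv:2103.14769, 2021.
- D. Bauso, E. Lehrer, E. Solan and X. Venel. Attainability in repeated games with vector payoffs. arXiv:1201.6054, 2012.
- D. Bertsekas and I. Rhodes. On the minimax reachability of target sets and target tubes. *Automatica* 7, 1971.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1956.
- B. Hajek, D. Reijsbergen, A. Datta and J. Keppo. Collateral portfolio optimization in crypto-backed stablecoins. arXiv:2405.08305, 2024.
- S. Hart and A. Mas-Colell. A general class of adaptive strategies. *J. Economic Theory* 98, 2001.
- P. Hartman. On functions representable as a difference of convex functions. *Pacific J. Math.* 9, 1959.
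- M. Jurdziński, R. Lazić and S. Schmitz. Fixed-dimensional energy games are in pseudo-polynomial time. arXiv:1502.06875, 2015.
- A. Klages-Mundt, D. Harz, L. Gudgeon, J.-Y. Liu and A. Minca. Stablecoins 2.0: Economic foundations and risk-based models. arXiv:2006.12388, 2020.
- A. Klages-Mundt and S. Schuldenzucker. Designing autonomous markets for stablecoin monetary policy. arXiv:2212.12398, 2022.
- K. Molinet and A. Filos-Ratsikas. A theoretical approach to stablecoin design via price windows. arXiv:2602.15981, 2026.
- M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.

# APPENDIX

## A Proof of the sustainability threshold

We first solve a discrete version of the problem. Fix an integer $A\ge2$ and put $\kappa=A/(A-1)$, so that $\sum_{j\ge0}\kappa^{-j}=A$. A *level* $a\in\mathbb Z^d$ stands for the prices $(\kappa^{a_i})_i$.

A *stream* is an alternating sequence of deposits and withdrawals, each with a level, revealed one at a time. At a deposit, a player acquires any basket worth $1$ at that level. At a withdrawal, the player either hands over a basket worth $1$ at that level or *skips* it. A stream is *admissible* if, for each deposit at level $a$ and each later withdrawal at level $b$, some $i$ has $b_i\ge a_i$.

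**Lemma 9.** *Let $H_d=d!\,A^{d-1}$.*

*(F$_d$) Let $a^0\in\mathbb Z^d$, and give the player $(H_d/d)\kappa^{-a^0_i}$ units of each coin $i$. The player can avoid all skips on every admissible stream in which each withdrawal level $b$ has $b_i\ge a^0_i$ for some $i$.*

*(U$_d$) A player who starts with nothing can skip at most $H_d-1$ withdrawals on every admissible stream that begins with a deposit.*

*Proof.* For $d=1$, each deposit covers the next withdrawal, and in (F$_1$) the initial holding covers the first withdrawal. Now let $d\ge2$.

*(U$_{d-1}$) implies (F$_d$).* Open an account $(i,j)$ for every coin $i$ and integer $j\ge a_i^0$. Endow it with $H_{d-1}\kappa^{-j}$ units of coin $i$. This uses $AH_{d-1}\kappa^{-a_i^0}=(H_d/d)\kappa^{-a_i^0}$ units of coin $i$ in total.

Assign a withdrawal at level $b$ to account $(i,b_i)$, where $i$ is the least index with $b_i\ge a_i^0$. Assign the deposit immediately after it to the same account. If the stream begins with a deposit, ignore that deposit.

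Account $(i,j)$ sees an alternating stream that begins with a withdrawal. Coin $i$ has price $\kappa^j$ at each of its withdrawals, so the endowment can pay for $H_{d-1}$ of them. Use it to pay for the first. Pair each deposit of the account, at level $a$, with the account's next withdrawal, if one ever arrives.

- If $a_i\le j$, buy $\kappa^{-a_i}\ge\kappa^{-j}$ units of coin $i$. These pay for the paired withdrawal.
- If $a_i>j$, pass the deposit and its paired withdrawal to the account's own copy of strategy (U$_{d-1}$), run on the coins other than $i$.

The passed stream alternates and begins with a deposit. For a passed deposit $a$ and any later passed withdrawal $b$, we have $b_i=j<a_i$. The coordinate supplied by admissibility therefore differs from $i$, so the passed stream is admissible. The copy skips at most $H_{d-1}-1$ withdrawals, and the rest of the endowment pays for them.

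*(F$_d$) implies (U$_d$).* Split the value of each of the first $H_d$ deposits equally among the coins, and skip the $H_d-1$ withdrawals between them. A deposit at level $a$ buys $\kappa^{-a_i}/d$ units of coin $i$. This is $1/H_d$ times the holding required by (F$_d$) with $a^0=a$.

From then on, run one copy of (F$_d$) for each of these deposits, each scaled by $1/H_d$. By admissibility, every later withdrawal satisfies the hypothesis of every copy. Together the copies pay each withdrawal in full. ∎

**Proof of Theorem 2(1).** Take $A=1+\lceil1/\delta\rceil$, so that $\kappa\le1+\delta$. Define levels
$$a_{t,i}=\lceil\log_\kappa(p_{t,i}/\alpha)\rceil,\qquad b_{t,i}=\lfloor\log_\kappa(p_{t,i}/\beta)\rfloor.$$
For $s\le t$, some $i$ has $p_{s,i}\le Dp_{t,i}$. For that $i$ we have $\kappa p_{s,i}/\alpha\le p_{t,i}/\beta$, and hence $a_{s,i}\le b_{t,i}$.

For each $u\in(0,M]$, form a stream as follows. It has a deposit at level $a_t$ whenever $m_{t-1}<u\le m_t$, and a withdrawal at level $b_t$ whenever $m_t<u\le m_{t-1}$. This stream is admissible and satisfies the hypothesis of (F$_d$) with $a^0=a_1$. Run (F$_d$) on each stream and integrate the baskets over $u$. At any finite time the integrand is piecewise constant.

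A basket worth $1$ at level $a_t$ is worth at most $\alpha$ at $p_t$. A basket worth $1$ at level $b_t$ is worth at least $\beta$ at $p_t$. Scale incoming baskets up, and outgoing baskets down, to the required values. The actual reserves then always contain the integrated holdings of the players, so every redemption is paid. The initial holding of each coin is worth at most $\alpha MH_d/d=\alpha M(d-1)!A^{d-1}$. ∎

**Proof of Theorem 1.** (1) Choose $N$ and $\delta>0$ with $(1+\delta)D_N\le\gamma$. A separate fund of $\sum_{t<N}\beta M/p_{t,1}$ units of coin 1 pays all redemptions before time $N$. At time $N$, start the preceding mechanism with $a^0=a_N$ and the reserves it requires. The streams with $u\le m_{N-1}$ now begin with a withdrawal, which (F$_d$) allows.

(2) By compactness, the price sequence has limit points $p,q$ with $p\ge D_\infty q$. Choose $\theta>1$ with $\theta^2\gamma<D_\infty$, and put $\lambda=\theta q/\beta$. Then $p>\theta\alpha\lambda$ and $q<\beta\lambda$ in every coordinate. So the round trip in (2) can be repeated indefinitely. Since $\lambda\cdot R$ cannot become negative, the mechanism is eventually depleted. ∎

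## B Proofs of the index characterizations

We use two published results.

- **Minimax theorem** [Sion, 1958]. Let $X$ be compact and convex, and let $\Lambda$ be convex. If $F(x,\lambda)$ is continuous, concave in $x$ and convex in $\lambda$, then $\max_X\inf_\Lambda F=\inf_\Lambda\max_XF$.
- **Hartman's theorem** [1959]. A function on an open convex subset of $\mathbb R^d$ that is a difference of concave functions near each point is such a difference on the whole set.

**Proof of Theorem 3.** (a) implies (b), because some sequence in $K$ has every point of $K$ as a limit point.

*(b) implies (c).* Fix the mechanism and the price sequence. Let $\mathcal R_0$ be the set of reserve vectors that occur with supply $0$, at any time and under any allowed request sequence. Define $\mathcal R_1$ in the same way for supply $M$. Put
$$h_j(\lambda)=\inf_{R\in\mathcal R_j}\lambda\cdot R.$$
These are concave indices, and $h_0(\lambda)\le\lambda\cdot R_0$.

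Fix $p\in K$. After reaching any $R\in\mathcal R_0$, the speculator can wait until prices are arbitrarily close to $p$ and then mint $M$ tokens. By (1), $h_1(\lambda)\le\lambda\cdot R+\alpha M\max(\lambda/p)$. Taking the infimum over $R$ gives the upper bound in (4). Redeeming $M$ tokens from any $R\in\mathcal R_1$ similarly gives $h_0(\lambda)\le\lambda\cdot R-\beta M\min(\lambda/p)$, and hence the lower bound.

*(c) implies (a).* Put $G=(h_1-h_0)/M$. Call a state $(R,m)$ with $m\in[0,M]$ *safe* if
$$\lambda\cdot R\ge h_0(\lambda)+mG(\lambda)\quad\text{for all }\lambda\in\mathbb R^d_{>0}.$$
The safe states form a convex set containing $(R_0,0)$. The right-hand side is a convex combination of $h_0$ and $h_1$, so it is nonnegative, and safe states have $R\ge0$.

Let $(R,m)$ be safe and $p\in K$. By (1) and (4), for each $\lambda$ some basket $x$ worth $\alpha$ has $\lambda\cdot x\ge G(\lambda)$, and hence
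$$\lambda\cdot\bigl(R+(M-m)x\bigr)-h_1(\lambda)\ge0.$$
This expression is affine in $x$ and convex in $\lambda$. By the minimax theorem, one $x$ works for all $\lambda$. Thus $(R+(M-m)x,M)$ is safe. In the same way, some basket $y$ worth $\beta$ makes $(R-my,0)$ safe.

The mechanism charges $x$ per token minted and pays $y$ per token redeemed. By convexity, every allowed request leads to a safe state. ∎

**Proof of Theorem 4.** For $\rho\ge1$, let $\mathcal C_\rho=\{\lambda\in\mathbb R^d_{>0}:\max\lambda\le\rho\min\lambda\}$.

*Necessity.* By (3), the set $K=\mathcal C_\rho\cap\{g=1\}$ is compact. Apply Theorem 3, with $M=1$, to a sequence in $K$ that has every point of $K$ as a limit point. Setting $\lambda=p$ in (4) gives $h_1-h_0=1$ on $K$. By homogeneity, $g=h_1-h_0$ on $\mathcal C_\rho$. Every point is interior to some $\mathcal C_\rho$, so Hartman's theorem applies.

*Sufficiency.* Let $K\subset[a,b]^d$, with $a>0$, be the closure of the set of prices, and put $\rho=b/a$. Let $\mathcal D$ be the vector space of differences of concave indices. It contains the linear functions. It is closed under minima, and hence maxima, because
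$$\min(h_1-h_0,\ k_1-k_0)=\min(h_1+k_0,\ k_1+h_0)-(h_0+k_0).$$

We first find $\tilde g\in\mathcal D$ equal to $g$ on $\mathcal C_\rho$. Let $f$ be concave on $\mathbb R^d_{>0}$, and let $S=\{\mu\in\mathcal C_\rho:\sum_i\mu_i=1\}$. On the hyperplane $\sum_i\lambda_i=1$, a supporting affine function of $f$ at $\mu\in S$ agrees with a linear function $\lambda\cdot x_\mu$. The vectors $x_\mu$ are bounded, because $S$ is compact.

So $\inf_{\mu\in S}\lambda\cdot x_\mu$ agrees with $f$ on $S$. It belongs to $\mathcal D$, since adding a large multiple of $\sum_i\lambda_i$ makes it a concave index. Applying this to both concave parts of $g$ gives $\tilde g\in\mathcal D$ equal to $g$ on $S$, and by homogeneity on $\mathcal C_\rho$.

Now put $u=(\min\lambda)/a$ and $v=(\max\lambda)/b$, and let $G\in\mathcal D$ be the pointwise median of $\tilde g,u,v$. Fix $p\in K$ and $\lambda$, and let $I=[\min(\lambda/p),\max(\lambda/p)]$. We always have $u\ge\min I$ and $v\le\max I$.

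- If $\lambda\in\mathcal C_\rho$, then $\tilde g(\lambda)=g(\lambda)\in I$ by (3).
- Otherwise $u<v$, so both $u$ and $v$ lie in $I$.

In either case $G(\lambda)\in I$. Writing $MG=h_1-h_0$ with concave indices $h_0,h_1$ gives (4). Finally, $R_0=h_0(\mathbf 1)\mathbf 1$ satisfies $h_0(\lambda)\le\lambda\cdot R_0$ by (3), so Theorem 3 applies. ∎

**Proof of Corollary 5.** Let $K$ be the set of limit points. By recurrence, $K$ is the closure of the set of prices, and $D_\infty=\max_{p,q\in K}\min(p/q)$.

(1) Suppose the basket $w$ sustains the window. Theorem 1(2), applied to one coin, gives $\max_Kw\cdot p\le\gamma\min_Kw\cdot p$. So a multiple of $p\mapsto w\cdot p$ fits. Conversely, if $w\cdot p$ fits, each token brings in at least $w$ when minted and takes out at most $w$ when redeemed.

(2) Suppose $R_0$ suffices for each integer $M$, and let $h_0^M,h_1^M$ be given by Theorem 3. Then $h_0^M/M\to0$ pointwise. Put $g=\liminf_Mh_1^M/M$. It is finite by (4), and it is a concave index because lower limits preserve the defining properties. Setting $\lambda=p$ in (4) shows that it fits.

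Conversely, let a concave index $g$ fit. We maintain $\lambda\cdot R\ge mg(\lambda)$ for all $\lambda$. By homogeneity, a supergradient $x$ of $g$ at $p_t$ satisfies $p_t\cdot x=g(p_t)$ and $\lambda\cdot x\ge g(\lambda)$ for all $\lambda$. In particular, $x\ge0$. On a mint, charge $\alpha x/g(p_t)\ge x$ per token. On a redemption, pay each token out of its share $R/m$, which is worth at least $g(p_t)\ge\beta$. Both operations preserve the inequality.

(3) If an index fits, then (3) gives $\beta\min(p/q)\le\alpha$ for all $p,q\in K$, so $D_\infty\le\gamma$. Conversely, the index $\lambda\mapsto\beta\max_{q\in K}\min(\lambda/q)$ takes values in $[\beta,\beta D_\infty]$ on $K$, so it fits when $D_\infty\le\gamma$. The claim now follows from Theorem 1. ∎

## C Proof of the reserve lower bound

We prove Theorem 2(2). Put $n=\lfloor1/(8\delta)\rfloor$ and $\tau=1/(2n)$, so that $4\delta\le\tau\le\frac12$. Let $\epsilon_k=2^{-n^{k-1}}$ and $y_j=1+j/n$. Define finite sets $Q_k\subset\mathbb R^k_{>0}$ by
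$$Q_1=\{1\},\qquad Q_{k+1}=\{(y_j,\ \epsilon_k^jq):0\le j<n,\ q\in Q_k\}.$$
These prices move like an odometer: whenever one coin rises slightly, all later coins fall. Write $q_{<k}$ for the first $k-1$ coordinates of $q$.

**Lemma 10.**

1. *Any two distinct points of $Q_k$ can be named $q,q'$ so that $q'_k\le q_k/2$ and $q'_i\ge(1+\tau)q_i$ for some $i<k$.*
2. *Let $f$ be concave and nondecreasing on $\mathbb R^k_{>0}$. If $f(q)-f(q_{<k},q_k/2)\ge w\ge0$ for all $q\in Q_k$, then $f(\mathbf 1)-f(\epsilon_k\mathbf 1)\ge w(n/3)^{k-1}$.*

*Proof.* Both claims are immediate for $k=1$. We pass from $k$ to $k+1$.

(1) By induction, the last coordinates of points of $Q_k$ lie in $[2\epsilon_k,1]$. Two points of $Q_{k+1}$ with the same $j$ are covered by the inductive hypothesis. If their indices are $j<j'$, then $y_{j'}\ge(1+\tau)y_j$. Their last coordinates are at least $2\epsilon_k^{j+1}$ and at most $\epsilon_k^{j+1}$, respectively.

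(2) Let $W=w(n/3)^{k-1}$. For $0\le j\le n$, put
$$F_j(y)=f(y,\epsilon_k^j\mathbf 1)-f(\epsilon_{k+1}\mathbf 1).$$
Applying the inductive hypothesis to $x\mapsto f(y_j,\epsilon_k^jx)$ gives $F_j(y_j)\ge F_{j+1}(y_j)+W$ for $j<n$. Each $F_j$ is concave and nonnegative on $[\frac12,\infty)$, so $F_j(y)/(y-\frac12)$ is nonincreasing for $y>\frac12$. Since $y_j\le2$,
$$\frac{F_j(y_j)}{y_j-\frac12}\ \ge\ \frac{F_{j+1}(y_{j+1})}{y_{j+1}-\frac12}+\frac{2W}{3}.$$
Summing over $j<n$ gives $2F_0(1)\ge2nW/3$, as required. ∎

**Proof of Theorem 2(2).** For $q\in Q_d$, let
$$q^-=\bigl(q_{<d},\ (1-\tau)q_d\bigr),\qquad q^+=\bigl(q_{<d}/(1+\tau),\ q_d\bigr).$$
Among all the points $q,q^-,q^+$, none strictly exceeds another in every coordinate. This is clear within a triple. For $q,q'$ as in Lemma 10(1), each member of the triple of $q'$ is at least each member of the triple of $q$ in coordinate $i$, and at most each member in coordinate $d$.

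Put $\sigma=\gamma/(1+\delta)\ge1$ and
$$K=\{q,\ q^-/\sigma,\ q^+/\sigma:q\in Q_d\}.$$
Let the prices cycle through $K$, starting at $\mathbf 1\in Q_d$. Then $D\le\sigma$, as the theorem requires.

Suppose $R_0$ suffices. Take $h_0,h_1$ from Theorem 3 and let $G=h_1-h_0$. By (4) and homogeneity, $G(q)\le\alpha M$ and $G(q^\pm)\ge\sigma\beta M=\alpha M/(1+\delta)$ for $q\in Q_d$. The point $q$ is the midpoint of $q^-$ and $\hat q=(1+\tau)q^+$, and
$$G(q^-)+G(\hat q)-2G(q)\ \ge\ \frac{\alpha M(\tau-2\delta)}{1+\delta}\ \ge\ \frac{2\alpha M\tau}{5}.$$
Since $h_1$ is concave and $h_0(\hat q)\ge h_0(q)$, it follows that $h_0(q)-h_0(q^-)\ge2\alpha M\tau/5$. Concavity of $h_0$ and $\tau\le\frac12$ then give
$$h_0(q)-h_0(q_{<d},q_d/2)\ge\alpha M/5.$$
By Lemma 10(2), $\mathbf 1\cdot R_0\ge h_0(\mathbf 1)\ge(\alpha M/5)(n/3)^{d-1}$. ∎

## D Proofs for the case study

Think of each request as being executed continuously at the current prices. Water-filling replaces each $R_i$ by $\max(R_i,\ell/p_{t,i})$ on a mint, and by $\min(R_i,\ell/p_{t,i})$ on a redemption, for a common level $\ell$. Both operations preserve $\max R\le\rho\min R$. Hence the potential $\Phi=\sum_i\ln R_i$ satisfies
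$$\Phi\ge d\ln r\quad\Longrightarrow\quad\min R\ge r/\rho.\tag{5}$$
Put $\lambda=(1/R_i)_i$. A mint changes only the smallest dollar holdings, and a redemption only the largest. Per token traded, therefore,
$$\dot\Phi=\alpha\max(\lambda/p_t)\ \text{ when minting},\qquad\dot\Phi=-\beta\min(\lambda/p_t)\ \text{ when redeeming}.\tag{6}$$

**Proof of Proposition 6.** Define indices $g_t(\mu)=\alpha\min_{s\le t}\max(\mu/p_s)$. They decrease with $t$, and $g_t(p_t)\ge\alpha/D\ge(1+\delta)\beta$. By (3) and the definition of $g_t$,
$$(1+\delta)\beta\min(\lambda/p_t)\le g_t(\lambda)\le\alpha\max(\lambda/p_t).$$
Write $g=g_t(\lambda)$ and $V=\Phi-mg$. We claim that $V$ does not decrease as long as $\min R\ge\alpha M/\delta$. In that region, $mg\le\alpha M/\min R\le\delta$. All these quantities are Lipschitz along a trade, so it suffices to check derivatives almost everywhere.

Replacing $g_{t-1}$ by $g_t$ cannot decrease $V$. During a mint, $\dot\Phi\ge g$ and $\dot g\le0$, so $\dot V\ge0$. During a redemption, $-\dot\Phi\le g/(1+\delta)$. Moreover, (3) gives $\dot g/g\le\max_i\dot\lambda_i/\lambda_i\le-\dot\Phi$. Thus
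$$\dot V=\dot\Phi+g-m\dot g\ \ge\ \frac{g(\delta-mg)}{1+\delta}\ \ge\ 0.$$
This proves the claim. Within the region we have $\Phi\ge V\ge d\ln r$, so (5) gives $\min R\ge r/\rho>\alpha M/\delta$. By continuity, the reserves never leave the region. ∎

For random prices, we need to tolerate some exceptional times. Call time $t$ *good for $(\mu,c)$* if
$$\alpha\max(\mu/p_t)\ge e^{2\eta}c\quad\text{and}\quad\beta\min(\mu/p_t)\le e^{-2\eta}c.$$

**Lemma 11.** *Let $\eta,k$ be as in Theorem 7(2). Suppose that for every $\mu\in[1,\rho]^d$ there is $c>0$ such that all but at most $k$ times $t\le T$ are good for $(\mu,c)$. Then water-filling withstands supply $M$ through time $T$.*

*Proof.* Divide time into phases, ending a phase as soon as its volume $\sum|\Delta_t|$ reaches $v=5\rho kM/\eta$. We show by induction that every phase starts with $\Phi\ge d\ln r$ and contains no depletion.

By (5), the phase starts with $\min R\ge r/\rho$. During the phase, each $R_i$ changes by at most $\alpha(v+M)\le\eta r/(2\rho)$. So it stays within a factor $e^{\pm\eta}$ of its starting value, and there is no depletion.

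Let $\mu$ be the value of $\lambda$ at the start of the phase. It is a multiple of a point of $[1,\rho]^d$, so the hypothesis supplies a suitable $c$. Let $\Delta\Phi_t$ be the change in $\Phi$ at time $t$. At a good time, (6) shows that a mint gains at least $e^\eta c$ per token, and a redemption loses at most $e^{-\eta}c$. Hence
$$\Delta\Phi_t\ge c\Delta_t+\tfrac{\eta}{2}c|\Delta_t|.$$
A completed phase contains a good time, because $v>kM$. Prices at any other time are within a factor $\rho$ of the prices at that time. So a redemption never loses more than $\rho c$ per token, and at every time $\Delta\Phi_t\ge c\Delta_t-\rho c|\Delta_t|$.

Over the phase, $\sum\Delta_t\ge-M$, and the exceptional times have total volume at most $kM$. The change in $\Phi$ over a completed phase is therefore at least
$$c\left(-M+\tfrac\eta2(v-kM)-\rho kM\right)\ge0.\qquad∎$$

**Proof of Theorem 7.** (1) Choose $\lambda$ so that the events $p_t\ge e^\eta\alpha\lambda$ and $p_t\le\beta\lambda$ each have probability at least $\pi(e^\eta\gamma)/2$. The speculator alternately waits for the first event to mint $M$ tokens and for the second to redeem them. A round has expected length at most $4/\pi(e^\eta\gamma)$.

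The first event is possible, so $\lambda\cdot R_0\le e^{-\eta}\rho dr/\alpha$. By (2), the mechanism can complete at most $\rho dr/(\alpha M(e^\eta-1))\le\rho dr/(\alpha\eta M)$ rounds.

(2) Write $\pi=\pi(e^{-6\eta}\gamma)$. Take the grid in $[1,\rho]^d$ whose coordinates are integer powers of $e^\eta$. It has at most $(1+\eta^{-1}\ln\rho)^d$ points. For a grid point $\nu$, put $X=\alpha\max(\nu/p_t)$ and $Y=\beta\min(\nu/p_t)$. For each $c>0$,
$$\{X\le e^{3\eta}c\}=\{p_t\ge\alpha e^{-3\eta}\nu/c\},\qquad\{Y\ge e^{-3\eta}c\}=\{p_t\le\beta e^{3\eta}\nu/c\}.$$
So at least one of these two events has probability at most $\pi$.

If $\pi<1$, let $c^*$ be the supremum of those $c$ for which the first event has probability at most $\pi$. It is positive and finite. Taking limits from below and from above gives
$$\Pr(X<e^{3\eta}c^*)\le\pi,\qquad\Pr(Y>e^{-3\eta}c^*)\le\pi.$$
If $\pi=1$, any $c^*>0$ satisfies these bounds.

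A time at which neither of these last events occurs is good for $(\mu,c^*)$ whenever $\nu\le\mu\le e^\eta\nu$. For an integer $T\le k/(11\pi)$, the probability of $k$ or more exceptional times up to $T$ is at most
$$\binom Tk(2\pi)^k\le(2e\pi T/k)^k\le2^{-k}.$$
A union bound over the grid and Lemma 11 complete the proof. If $\pi=0$, there are almost surely no exceptional times, and the conclusion holds for all $T$. ∎

**Proof of Corollary 8.** We may assume $B\ge1$. Take $\eta=1/(12Bd)$. For every $\lambda$ and $i$,
$$\Pr(p_{t,i}\ge e^{-6\eta}\lambda_i)+\Pr(p_{t,i}\le\lambda_i)\le1+\tfrac1{2d}.$$
The minimum of two numbers is at most their geometric mean. Independence and the AM–GM inequality therefore give
$$\pi(e^{-6\eta})\le2^{-d}\left(1+\tfrac1{2d}\right)^d\le2^{1-d}.$$
Taking $\lambda$ to be the vector of medians gives $\pi(e^\eta)\ge(\frac12-B\eta)^d\ge2^{-d-1}$.

For large enough $c_0$, we have $k=\Theta(r/(d^2M))$ and $k\ge d+d\log_2(1+\eta^{-1}\ln\rho)$. Parts 1 and 2 now follow from Theorem 7.

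For part 3, normalize the basket so that $\sum_iw_i=1$. Some weight is at least $1/d$. So the reserves contain at most $dr$ copies of $w$, and by independence $w\cdot p_t$ has density at most $Bd$. Its terciles $x_1<x_2\le\rho$ therefore satisfy $x_2-x_1\ge1/(3Bd)$.

The speculator mints when $w\cdot p_t\ge x_2$ and redeems when $w\cdot p_t\le x_1$. Each round takes $6$ steps in expectation and removes at least $M(1/x_1-1/x_2)\ge M/(3Bd\rho^2)$ copies of $w$. Depletion thus takes $O(d^2r/M)$ steps in expectation. ∎
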